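\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\bias}{bias}

\title{Limits of Quadratic Variance Estimation in Clustered Regression:\\ A Minimax Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard cluster-robust variance estimators, including the Riesz estimator of Chen (2026a), attach fixed weights to products of regression residuals. This paper determines how much accuracy that form can lose. We consider a fixed design with $G$ independent clusters of size at most $N$. The errors have bounded fourth moments and arbitrary dependence within clusters, and risk is worst-case root mean squared error.

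Relative to the best of all estimators, the best weighting of within-cluster residual products loses at most a factor of order $\min\{N,\sqrt G\}$. The best weighting of all residual products loses at most a factor of order $\min\{\sqrt N,\sqrt G\}$. Up to universal constants, every pair of losses compatible with these bounds occurs in a design with cluster leverage at most $1/3$.

The loss can decide consistency. We exhibit a balanced regression on a treatment dummy and stratum dummies, with the normalized cluster scores also bounded in fourth moment, in which no polynomial of bounded degree in the outcomes is uniformly consistent for the variance, even under Gaussian errors. An explicit estimator with data-dependent weights attains the optimal relative error $G^{-1/2}$ there. A multi-site version with $n$ observations separates consistency from inconsistency when $N^3/n$ diverges arbitrarily slowly.
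\end{abstract}

\section{Introduction}

Standard errors in clustered regressions are almost always computed from a quadratic form in the data. This is true of the estimators of White (1980), Liang and Zeger (1986) and Bell and McCaffrey (2002). It is true of the many-controls corrections of Cattaneo, Jansson and Newey (2018) and D'Adamo (2018), and of the leave-out estimators of Kline, Saggio and S\o lvsten (2020), Jochmans (2022) and Anatolyev and Ng (2026). The methods use different weights, but in each of them the weights are determined by the design.

Chen (2026a) arranges residual-based estimators in a hierarchy. A \emph{partial} estimator weights products of residuals from the same cluster. A \emph{full} estimator may also weight products from different clusters. The Riesz estimator is the unbiased full estimator whose weights have minimum Frobenius norm. It is shown to be consistent under a stability condition on the design and a restriction on the largest cluster size $N$. When OLS converges at the rate $\sqrt n$, the weakest form of that restriction is $N^3/n\to0$.

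Later work has clarified the algebra of this hierarchy. Chen (2026b) proves that cross-cluster products identify nothing beyond within-cluster products, while noting that they may still improve precision. Jing and Mikusheva (2026) study the same minimum-norm construction as an instance of the MINQUE of Rao (1970, 1971); see also Koles\'ar, Min, Wang and Zhang (2026). Under one-way clustering they require only that each cluster be negligible, with no growth rate for $N$. In exchange, they bound the fourth moment of every unit-norm combination of a cluster's errors. That assumption bounds the eigenvalues of the cluster covariance matrices, so it excludes nonvanishing random effects or factors in growing clusters.

These results concern identification, or the behavior of particular quadratic estimators. They do not say how far such estimators are from the best possible when dependence within clusters is unrestricted. This paper answers that question up to universal constants. Throughout, the design is fixed, the $G$ clusters are independent, the errors have bounded fourth moments, and risk is worst-case root mean squared error.

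\paragraph{Contributions.}
\textit{First}, we show that the whole hierarchy can fail in a design where the variance is estimable at the optimal rate. The design has equal-sized clusters, a binary treatment and one set of fixed effects, and it satisfies Chen's stability condition. The normalized cluster scores have bounded fourth moments, so OLS is $\sqrt n$-consistent. Every polynomial of degree $d\ge2$ in the outcomes has relative risk at least $1/(9d^2)$, even when the errors are Gaussian and the regression coefficients are small. The bound therefore covers biased weights, leave-out estimators and residual moments of any fixed order. An explicit estimator that learns its weights from the data has relative risk of order $G^{-1/2}$. In a multi-site version, the same lower bound holds and the new estimator is consistent whenever $N^3/n\to\infty$, however slowly (Theorem~\ref{thm:B} and Corollary~\ref{cor:t}).

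\textit{Second}, we bound the possible improvement in every design, with no leverage or stability condition. The best partial estimator is within a factor of order $\min\{N,\sqrt G\}$ of the minimax risk. The best full estimator is within a factor of order $\min\{\sqrt N,\sqrt G\}$ (Theorem~\ref{thm:upper}).

\textit{Third}, we show that these bounds are the only restrictions on the two losses, up to constants (Theorem~\ref{thm:region}). In particular, cross-cluster products can reduce risk by a factor of order $N$ (Theorem~\ref{thm:A}), although they add nothing to identification.

The closest impossibility results have different causes. Kojevnikov and Song (2023) rule out all estimators when one cluster is a nonnegligible part of the sample. Yap (2026) rules out quadratic estimators when unrestricted means leave the variance unidentified. In our example every cluster is negligible and an unbiased quadratic estimator exists. The nearest analogue is in the Gaussian sequence model, where Cai and Low (2005) show that quadratic estimators of a quadratic functional can be rate-suboptimal on parameter sets that are not quadratically convex. Here the covariance set is convex and the target is linear in the covariance.

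\paragraph{Organization.}
Section~\ref{sec:mot} explains the two losses informally. Section~\ref{sec:model} states the model. Section~\ref{sec:hier} defines the risk hierarchy. Section~\ref{sec:est} gives the designs and estimators. Section~\ref{sec:theory} states the main results. Proofs are in the Appendix.

\section{Motivation}\label{sec:mot}

For Gaussian errors $U$ with covariance $\Sigma$, the form $U'AU$ has variance $2\tr(A\Sigma A\Sigma)$. Minimizing $\|A\|_F$ is appropriate when $\Sigma$ is comparable to the identity. But a cluster of $N$ unit-variance errors can have a covariance eigenvalue as large as $N$. The corresponding direction may have no effect on the coefficient of interest and still contaminate the residuals of other clusters through the estimated controls.

\subsection{Loss 1: Using Only Within-Cluster Products}

Suppose each stratum has a fixed effect and contains four clusters, with regressor values $1,-1,0,0$. OLS uses only the difference between the first two clusters, and so does the familiar paired-difference variance estimator. That estimator involves a product across clusters. Each separate residual contains the stratum mean, and hence the random effects of the last two clusters. Weights on within-cluster products can remove these effects in expectation, but cannot remove their sampling noise.

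\subsection{Loss 2: Fixing the Weights in Advance}

Now suppose there are $k$ strata, each containing one treated cluster, while every control cluster spans all the strata. The normalized treated-minus-control differences form a vector $\varepsilon-\nu\in\mathbb R^k$. Here $\varepsilon$ collects the treated scores and $\nu$ is the error in the estimated fixed effects. The task is to estimate $\sum_t\Var(\varepsilon_t)$, which is of order $k$.

If the control errors load on a common pattern $e\in\{-1,1\}^k$, then $\nu=\zeta e$ for a single random scalar $\zeta$. A weight matrix $K$ with small bias has trace near $k$, so $e'Ke$ is of order $k$ for some pattern. The term $\zeta^2e'Ke$ then fluctuates on the scale of the target. However, differences between control clusters reveal $e$, and weights computed from the data can avoid it.

\section{Econometric Model}\label{sec:model}

We use the model of Chen (2026a) with a fixed design:
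\[
Y_g=X_g\beta+W_g\gamma+U_g,\qquad g=1,\dots,G.
\]
Each cluster has at most $N$ observations, the sample size is $n$, and $[X,W]$ has full column rank less than $n$. Let $H$ be the projection onto its columns, $M=I-H$, and $\widehat U=MY=MU$. The \emph{cluster leverage} is $\max_g\|H_{gg}\|_\op$.

For a contrast $a\ne0$, write $a'(\widehat\beta-\beta)=v'U=\sum_gv_g'U_g$. If $U$ has covariance $\Sigma$, the target is
\[
V=v'\Sigma v=\langle R,\Sigma\rangle,\qquad R=\operatorname{diag}(v_1v_1',\dots,v_Gv_G'),
\]
where $\langle A,B\rangle=\tr(A'B)$.

\begin{assumption}[Sampling and moments]\label{as:1}
The vectors $U_g$ are independent with mean zero, and $\E u_{gi}^4\le3$ for all $g,i$.
\end{assumption}

\begin{assumption}[Score moments]\label{as:2}
For all $g$, $\E(v_g'U_g)^4\le3\|v_g\|^4$.
\end{assumption}

Let $\mathcal P_0$ be the class of error laws satisfying Assumption~\ref{as:1}, and $\mathcal P_1$ the class satisfying both assumptions. Under $\mathcal P_1$, OLS converges at least as fast as with independent errors. Dependence in directions other than $v_g$ remains unrestricted. We write $\mathcal P$ for either class and define
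\[
\mathcal S=\{\Sigma:\mathcal N(0,\Sigma)\in\mathcal P\},\qquad \overline V=\max_{\Sigma\in\mathcal S}v'\Sigma v .
\]
Under $\mathcal P_1$, $\overline V=\|v\|^2$. The \emph{risk} of an estimator is
\[
\rho(\widehat V)=\sup_{\beta,\gamma}\ \sup_{P\in\mathcal P}\ \|\widehat V-V\|_{L^2},
\]
and its \emph{relative risk} is $\rho(\widehat V)/\overline V$. We write $x\asymp y$ when $x/y$ lies between two positive universal constants.

\section{The Risk Hierarchy}\label{sec:hier}

\subsection{Partial, full and unrestricted estimators}

\begin{definition}
A \emph{full} estimator has the form $c_0+\widehat U'D\widehat U$, with $c_0$ and $D$ nonrandom. It is \emph{partial} if $D$ can be taken block diagonal across clusters. Let $\rho_P$, $\rho_F$ and $\rho_*$ be the infimum of the risk over partial estimators, full estimators and all measurable functions of $Y$, respectively.
\end{definition}

Thus $\rho_*\le\rho_F\le\rho_P$. Unbiasedness is not required at any level.

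The Riesz estimator is $\widehat V_{\rm Riesz}=\widehat U'D^\star\widehat U$, where $D^\star$ minimizes $\|D\|_F$ subject to $(MDM)_{gg}=v_gv_g'$ for all $g$. Call a design \emph{$c$-stable} if this system is solvable and the map $B\mapsto MBM$ on block-diagonal matrices has no singular value in $(0,1/c)$. This is Assumption 5 of Chen (2026a).

\begin{lemma}[Position of the Riesz estimator]\label{lem:riesz}
Whenever it exists, $\widehat V_{\rm Riesz}$ is a partial estimator. A design with cluster leverage at most $1/3$ is $\sqrt3$-stable.
\end{lemma}

We claim no novelty for this lemma. The first statement is a property of MINQUE; see equation (3) of Jing and Mikusheva (2026). The second is a block form of the leverage condition of Cattaneo et al.\ (2018).

\subsection{Two risk bounds}

Let $\mathbb A$ be the space of symmetric matrices with $A=MAM$. For $A\in\mathbb A$ we have $\widehat U'A\widehat U=U'AU$. Define
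\[
\bias(A)=\max_{\Delta\in\mathcal S-\mathcal S}\langle R-A,\Delta\rangle,\qquad
|A|_\Sigma=\tr(A\Sigma A\Sigma)^{1/2}.
\]

\begin{lemma}[Lower bound for all estimators]\label{lem:dual}
For every positive definite $\Sigma_0\in\mathcal S$,
\[
\min_{A\in\mathbb A}\big\{\bias(A)+|A|_{\Sigma_0}\big\}\le6\rho_* .
\]
\end{lemma}

\begin{lemma}[Upper bound for quadratic estimators]\label{lem:quad}
For every $A\in\mathbb A$,
\[
\rho(\widehat U'A\widehat U)^2\le3\bias(A)^2+9N\max_{\Sigma\in\mathcal S}\tr(A\Sigma A).
\]
\end{lemma}

Lemma~\ref{lem:dual} adapts the duality between two-point testing and affine estimation in Donoho and Liu (1991) and Juditsky and Nemirovski (2009). It supplies good weights for each $\Sigma_0$ separately. It does not supply one set of weights for all $\Sigma_0$, because $|A|_\Sigma$ is not concave in $\Sigma$. The bound in Lemma~\ref{lem:quad} is linear in $\Sigma$, which restores the minimax exchange at a cost of $\sqrt N$.

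\section{Two Designs and Feasible Estimation}\label{sec:est}

In both designs every cluster has exactly $N$ observations, and the class is $\mathcal P_1$. Write $z_g=N^{-1/2}\one'Y_g$ and $\varepsilon_g=N^{-1/2}\one'U_g$ for the normalized cluster totals.

\subsection{Design A: nested clusters}

There are $m\ge6$ strata. Stratum $t$ consists of four clusters $(t,1),\dots,(t,4)$, on which $x$ equals $1,-1,0,0$. The regression is $y=\beta x+\gamma_t+u$. Then $G=4m$, $v=x/(2mN)$, and
\begin{equation}\label{eq:VA}
V=\frac{\overline V}{2m}\,\theta,\qquad \theta=\sum_{t}\{\Var(\varepsilon_{t1})+\Var(\varepsilon_{t2})\}.
\end{equation}
The cluster leverage is $1/4+1/(2m)\le1/3$. With $\delta_t=z_{t1}-z_{t2}$, the paired-difference estimator is
\[
\widehat V_{\rm pair}=\frac{\overline V}{2m}\sum_t(\delta_t-\bar\delta)^2 .
\]
This quadratic form is unaffected by the regression coefficients, so it is a full estimator.

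\subsection{Design B: crossed clusters}

Fix integers $k\ge6$ and $L\ge1$, and put $N=kL$. There are $L^2$ sites. Each site has:
\begin{itemize}
\item $k$ strata;
\item $k$ treated clusters ($x=1$), one lying wholly within each stratum;
\item $4k$ control clusters ($x=0$), each with $L$ observations in every stratum of the site.
\end{itemize}
In stratum $t$ of site $r$ the regression is $y=\beta_rx+\gamma_{rt}+u$. The parameter of interest is the average of the $\beta_r$. We have
\[
G=5kL^2,\qquad n=5k^2L^3,\qquad N^3/n=k/5 .
\]
The leading case $L=1$ is a regression on one treatment dummy and $k$ stratum dummies, with $G=5N$.

One fifth of every stratum is treated, so $\widehat\beta_r$ is the treated mean minus the control mean in site $r$. Hence $v$ equals $5/n$ on treated observations and $-5/(4n)$ on controls. It follows that $\overline V=25/(4n)$ and
\begin{equation}\label{eq:VB}
V=\frac{4\overline V}{G}\Big(\theta+\frac{\theta_C}{16}\Big),\qquad
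\theta=\sum_{g\ \rm treated}\Var(\varepsilon_g),\qquad
\theta_C=\sum_{g\ \rm control}\Var(\varepsilon_g).
\end{equation}
Adding the contributions of the stratum dummies and the residualized treatment gives $\|H_{gg}\|_\op\le1/5+4/(5k)$ for treated clusters and $\|H_{gg}\|_\op\le1/(5k)+1/(20k)$ for controls. The cluster leverage is again at most $1/3$.

\subsection{An estimator with data-dependent weights}

We need weights that have unit diagonal, to control bias, and that shrink the leading directions of a given covariance matrix.

\begin{lemma}[Unit-diagonal weights]\label{lem:K}
Let $\mathcal C$ be the set of positive semidefinite $k\times k$ matrices with diagonal entries at most $7$. For $\Omega\in\mathcal C$, the function $\tr\Lambda-\log\det(\Lambda+\Omega/14)$ has a unique minimizer over diagonal matrices $\Lambda$ with diagonal entries in $[1/2,1]$. At that minimizer, $K=K(\Omega):=(\Lambda+\Omega/14)^{-1}$ is continuous in $\Omega$ and satisfies
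\[
K_{tt}=1\ \text{ for all }t,\qquad \|K\|_\op\le2,\qquad \|K\Omega\|_\op\le42 .
\]
\end{lemma}

Let $\Pi=I_k-\one\one'/k$. Within a site of Design B, let $z\in\mathbb R^k$ collect the totals $z_g$ of the treated clusters. For a control cluster $g$, let $\bar Y_g\in\mathbb R^k$ collect its $k$ stratum means.

\begin{definition}[Adaptive variance estimator]\label{def:ad}
Carry out the following steps independently in each site $r$.
\begin{enumerate}[(1)]
\item Split the control clusters into $k$ fixed groups of four, and order each group independently and uniformly at random. Write $\bar Y_{i1},\dots,\bar Y_{i4}$ for the ordered vectors of group $i$.
\item Compute
\[
\widehat\Omega=\frac1{2k}\sum_{i=1}^k\Pi(\bar Y_{i1}-\bar Y_{i2})(\bar Y_{i1}-\bar Y_{i2})'\Pi .
\]
Let $\widetilde\Omega$ be its Frobenius projection onto $\mathcal C$, and set $K=K(\widetilde\Omega)$.
\item For $j=3,4$ put $z^{(j)}=\Pi\big(z-\sqrt N\,k^{-1}\sum_i\bar Y_{ij}\big)$, and set $\widehat\theta_r=z^{(3)\prime}Kz^{(4)}$.
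\end{enumerate}
Also fix a pairing of the control clusters within each site, and let $\widehat\theta_C$ be the sum of $(z_g-z_{g'})^2$ over all pairs in this pairing. Define
\[
\widehat V_{\rm ad}=\frac{4\overline V}G\Big(\sum_r\widehat\theta_r+\frac{\widehat\theta_C}{16}\Big).
\]
\end{definition}

The regression coefficients cancel in every step, so $\widehat V_{\rm ad}$ depends on the data only through the residuals. Averaging over the orderings removes the randomization and cannot increase the risk. The ingredients are familiar: estimated weights as in iterated MINQUE, separate subsamples as in Newey and Robins (2018), and a log-determinant fit as in Dempster (1972). The random ordering is what allows every cluster to have its own covariance matrix.

\section{Minimax Theory}\label{sec:theory}

\subsection{Bounds for every design}

\begin{theorem}[Largest possible improvement]\label{thm:upper}
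For every design, and for both $\mathcal P_0$ and $\mathcal P_1$:
\begin{enumerate}[(i)]
\item $\rho_*\ge\overline V/(12\sqrt G)$;
\item $\rho_P\le21\min\{N,\sqrt G\}\,\rho_*$;
\item $\rho_F\le36\min\{\sqrt N,\sqrt G\}\,\rho_*$;
\item if the design is $c$-stable, $\rho(\widehat V_{\rm Riesz})\le3cN\|R\|_F\le18cN\rho_*$.
\end{enumerate}
\end{theorem}

With bounded cluster sizes, within-cluster products therefore suffice up to a constant, and the Riesz estimator is rate-optimal when $c$ is bounded.

\subsection{Separation results}

\begin{theorem}[Partial versus full estimators]\label{thm:A}
In Design A, under $\mathcal P_1$,
\[
\rho(\widehat V_{\rm pair})\le\frac{12\,\overline V}{\sqrt G},\qquad
\rho_P\ge\frac{\overline V}{9}\min\Big\{1,\frac N{\sqrt G}\Big\}.
\]
\end{theorem}

By Lemma~\ref{lem:riesz}, the lower bound applies to the Riesz estimator. The factor $N$ in Theorem~\ref{thm:upper}(iv) is thus attained when $N\le\sqrt G$.

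\begin{theorem}[Polynomial versus unrestricted estimators]\label{thm:B}
In Design B, under $\mathcal P_1$:
\begin{enumerate}[(i)]
\item $\rho(\widehat V_{\rm ad})\le64\,\overline V/\sqrt k$.
\item For every $d\ge2$, every polynomial $\widehat V$ of degree at most $d$ in $Y$ satisfies
\[
\rho(\widehat V)\ge\frac{\overline V}{9d^2}.
\]
This remains true if the supremum defining $\rho$ is restricted to Gaussian laws with $V\ge2\overline V/5$ and to coefficients with $|\beta_r|,|\gamma_{rt}|\le\sqrt{d/k}$.
\end{enumerate}
\end{theorem}

For $L=1$, part (i) matches Theorem~\ref{thm:upper}(i), so $\widehat V_{\rm ad}$ is rate-optimal. In the same design, no full estimator improves on the estimator $\widehat V=0$ by more than a constant factor.

The separation carries over to inference. Let $t(\widehat V)=a'(\widehat\beta-\beta)/\widehat V^{1/2}$, with $t(\widehat V)=\infty$ when $\widehat V\le0$.

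\begin{corollary}[Consistency and studentization]\label{cor:t}
Consider Design B with $k\to\infty$ and any sequence $L$. Call a sequence of coefficients and laws in $\mathcal P_1$ \emph{regular} if $\liminf nV>0$.
\begin{enumerate}[(i)]
\item Along every regular sequence, $\widehat V_{\rm ad}/V\to_p1$ and $t(\widehat V_{\rm ad})\to_d\mathcal N(0,1)$.
\item For any sequence of polynomials $\widehat V$ of bounded degree, there is a regular sequence with Gaussian errors along which $\widehat V/V\not\to_p1$. If $\widehat V$ depends only on the residuals, then also $t(\widehat V)\not\to_d\mathcal N(0,1)$.
\end{enumerate}
\end{corollary}

This locates the cluster size at which quadratic estimators can first become insufficient. Suppose $c$ is bounded and $\max_g\|v_g\|^2=O(\|v\|^2/G)$, as in both designs. Then Theorem~\ref{thm:upper}(iv) gives the Riesz estimator relative risk $O(N/\sqrt G)$. With equal cluster sizes, this vanishes when $N^3/n\to0$. In Corollary~\ref{cor:t}, $N^3/n=k/5$ may diverge as slowly as we like relative to $n$.

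\subsection{The attainable losses}

\begin{theorem}[Sharpness]\label{thm:region}
There is a universal constant $C$ with the following property. For all real $\kappa_P\ge\kappa_F\ge1$, there is a design with cluster leverage at most $1/3$ and
\[
G\le C\kappa_P^2,\qquad N\le C\max\{\kappa_P,\kappa_F^2\},
\]
in which $\mathcal P_0=\mathcal P_1$, $\rho_P/\rho_*\asymp\kappa_P$ and $\rho_F/\rho_*\asymp\kappa_F$.
\end{theorem}

By Theorem~\ref{thm:upper}, any design with these two losses needs $G$ and $N$ of at least the displayed orders. The two theorems therefore describe all attainable pairs of losses up to constants, with or without Assumption~\ref{as:2}.

\section{Conclusion}

Partial and full estimators identify the same variance, but their risks can differ by a factor of order $N$. Fixing the weights in advance can cost a factor of order $\sqrt N$, and in a simple fixed-effects regression it costs consistency. Neither order can be exceeded.

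The adaptive estimator is built for Design B and uses the scale of the moment bound. We have not optimized its constants. We do not characterize $\rho_*$ for a general design more precisely than Theorem~\ref{thm:upper} does, and we do not know whether the dependence on $d$ in Theorem~\ref{thm:B} is sharp.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Anatolyev, S. and C. F. Ng (2026). Many covariate and cluster robust estimation and inference.
\item Bell, R. and D. McCaffrey (2002). Bias reduction in standard errors for linear regression with multi-stage samples. \emph{Survey Methodology} 28.
\item Borwein, P. and T. Erd\'elyi (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.
\item Cai, T. T. and M. Low (2005). Nonquadratic estimators of a quadratic functional. \emph{Annals of Statistics} 33.
\item Cattaneo, M., M. Jansson and W. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{JASA} 113.
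\item Chen, Y. (2026a). Robust variance estimation in linear regression: A projection-geometry perspective. arXiv:2609.01804.
\item Chen, Y. (2026b). Covariance identification from regression residuals. arXiv:2610.41722.
\item D'Adamo, R. (2018). Cluster-robust standard errors for linear regression models with many controls. arXiv:1806.07314.
\item Dempster, A. (1972). Covariance selection. \emph{Biometrics} 28.
\item Donoho, D. and R. Liu (1991). Geometrizing rates of convergence, II and III. \emph{Annals of Statistics} 19.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Jing, B. and A. Mikusheva (2026). Variance estimation with multi-way clustering and many regressors. arXiv:2612.28905.
\item Jochmans, K. (2022). Heteroscedasticity-robust inference in linear regression models with many covariates. \emph{JASA} 117.
\item Juditsky, A. and A. Nemirovski (2009). Nonparametric estimation by convex programming. \emph{Annals of Statistics} 37.
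\item Kline, P., R. Saggio and M. S\o lvsten (2020). Leave-out estimation of variance components. \emph{Econometrica} 88.
\item Kojevnikov, D. and K. Song (2023). Some impossibility results for inference with cluster dependence with large clusters. \emph{Journal of Econometrics}; arXiv:2109.03971.
\item Koles\'ar, M., P. Min, W. Wang and Y. Zhang (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.
\item Liang, K.-Y. and S. Zeger (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73.
\item Newey, W. and J. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Nisan, N. and M. Szegedy (1994). On the degree of Boolean functions as real polynomials. \emph{Computational Complexity} 4.
\item Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. \emph{JASA} 65.
\item Rao, C. R. (1971). Estimation of variance and covariance components: MINQUE theory. \emph{Journal of Multivariate Analysis} 1.
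\item Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8.
\item White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \emph{Econometrica} 48.
\item Yap, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.
\end{list}}

\appendix
\section*{Appendix}

\section{Preliminary Results}

We use four standard results.
\begin{enumerate}[(P1)]
\item \emph{Minimax theorem} (Sion, 1958). Let $\phi(A,\Delta)$ be continuous, convex in $A$ on a finite-dimensional vector space, and affine in $\Delta$ on a compact convex set. Then $\inf_A\max_\Delta\phi=\sup_\Delta\inf_A\phi$.
\item \emph{Markov's polynomial inequality} (Borwein and Erd\'elyi, 1995). A polynomial $p$ of degree at most $q$ satisfies $\max_{[0,1]}|p'|\le2q^2\max_{[0,1]}|p|$.
\item \emph{Gauss--Hermite quadrature.} There is a probability law on $[-2\sqrt d,2\sqrt d]$ whose moments up to order $2d+1$ are those of $\mathcal N(0,1)$. Its atoms are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt d$, which gives the bound on the support.
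\item \emph{Hypercontractivity} (Janson, 1997). A polynomial $p$ of degree at most $d$ in jointly Gaussian variables satisfies $\|p\|_{L^4}\le3^{d/2}\|p\|_{L^2}$. By the Paley--Zygmund inequality, $\Pr(|p|\ge\frac12\|p\|_{L^2})\ge\frac9{16}9^{-d}$.
\end{enumerate}

We also record the properties of $\mathcal S$. Let $\mathcal T_g$ consist of the coordinate vectors of cluster $g$, together with $v_g/\|v_g\|$ when $\mathcal P=\mathcal P_1$ and $v_g\ne0$. The moment conditions say that $\E(w'U_g)^4\le3$ for $w\in\mathcal T_g$. Hence $\mathcal S$ is the set of block-diagonal $\Sigma\succeq0$ with $w'\Sigma_gw\le1$ for all $g$ and $w\in\mathcal T_g$.

This set is convex and compact and contains $0$ and $I$. It contains every block-diagonal positive semidefinite matrix dominated by one of its members. Its members satisfy $\|\Sigma\|_\op\le\max_g\tr\Sigma_g\le N$. Every law in $\mathcal P$ has its covariance in $\sqrt3\,\mathcal S$.

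Finally, for symmetric $A$, the quantity $\tr(ASAT)$ is nondecreasing in each of $S,T\succeq0$.

\section{Proof of Lemmas}

\paragraph{Proof of Lemma~\ref{lem:riesz}.}
The constraint map $D\mapsto\{(MDM)_{gg}\}$ has adjoint $B\mapsto MBM$ on block-diagonal matrices. A minimum-norm solution lies in the range of the adjoint. So $D^\star=MBM$ with $B$ block diagonal, and $\widehat U'D^\star\widehat U=\widehat U'B\widehat U$.

If the cluster leverage is at most $1/3$ and $B$ is block diagonal, then $\|HB\|_F^2=\sum_g\tr(B_g'H_{gg}B_g)\le\|B\|_F^2/3$. The same bound holds for $BH$. Therefore
\[
\|MBM\|_F^2=\|B\|_F^2-\|HB\|_F^2-\|BH\|_F^2+\|HBH\|_F^2\ge\|B\|_F^2/3 .
\]
All singular values are at least $1/\sqrt3$, and in particular the constraint map is onto. \qed

\paragraph{Proof of Lemma~\ref{lem:dual}.}
\emph{Step 1: Duality.} The minimum is attained because $|\cdot|_{\Sigma_0}$ is a norm and $\bias\ge0$. Apply (P1) to $\langle R-A,\Delta\rangle+|A|_{\Sigma_0}$. The infimum over $A$ equals $\langle R,\Delta\rangle$ if $\langle A,\Delta\rangle\le|A|_{\Sigma_0}$ for all $A\in\mathbb A$, and is $-\infty$ otherwise.

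Write $M=QQ'$ with $Q'Q=I$, and put $\Omega_0=Q'\Sigma_0Q$. Every $A\in\mathbb A$ is $QBQ'$ for a symmetric $B$, and $|A|_{\Sigma_0}=\|\Omega_0^{1/2}B\Omega_0^{1/2}\|_F$. The condition on $\Delta$ is therefore
\begin{equation}\label{eq:dual}
\|\Omega_0^{-1/2}Q'\Delta Q\,\Omega_0^{-1/2}\|_F\le1 .
\end{equation}
It remains to show that $\langle R,\Delta\rangle\le6\rho_*$ whenever $\Delta=S_+-S_-$, with $S_\pm\in\mathcal S$, satisfies \eqref{eq:dual}.

\emph{Step 2: Two hypotheses.} Put $\Sigma_\pm=(\Sigma_0+S_\pm)/2\in\mathcal S$ and $\Omega_\pm=Q'\Sigma_\pm Q\succeq\Omega_0/2$. Let $U\sim\mathcal N(0,\Sigma_\pm)$, and draw the coefficients independently of $U$ so that $X\beta+W\gamma\sim\mathcal N(0,TH)$. Then $Y$ has law $P_\pm=\mathcal N(0,C_\pm)$ with $C_\pm=\Sigma_\pm+TH$.

The two Kullback--Leibler divergences between $P_+$ and $P_-$ sum to $\frac18\tr(C_-^{-1}\Delta C_+^{-1}\Delta)$. Block inversion gives $C_\pm^{-1}\to Q\Omega_\pm^{-1}Q'$ as $T\to\infty$. By $\Omega_\pm^{-1}\preceq2\Omega_0^{-1}$ and \eqref{eq:dual}, the limit of the sum is at most $1/2$. For large $T$ the smaller divergence is thus at most $1/2$. Pinsker's inequality then bounds the total variation distance by $1/2$.

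The two targets differ by $V_+-V_-=\langle R,\Delta\rangle/2$. For any estimator,
\[
\rho(\widehat V)^2\ge\frac12\int\big[(\widehat V-V_+)^2+(\widehat V-V_-)^2\big]\min(dP_+,dP_-)
\ge\frac{(V_+-V_-)^2}8=\frac{\langle R,\Delta\rangle^2}{32}.
\]
Since $\sqrt{32}<6$, the lemma follows. \qed

\paragraph{Proof of Lemma~\ref{lem:quad}.}
Let the error law have covariance $\Sigma\in\sqrt3\,\mathcal S$, and put $J=\max_{S\in\mathcal S}\tr(ASA)$. The bias $\langle A-R,\Sigma\rangle$ is at most $\sqrt3\bias(A)$ in absolute value. The terms $U_g'A_{gh}U_h$, $g\le h$, are uncorrelated, so
\[
\Var(U'AU)\le\sum_g\E(U_g'A_{gg}U_g)^2+2\tr(A\Sigma A\Sigma).
\]
The second term is at most $2\|\Sigma\|_\op\tr(A\Sigma A)\le6NJ$.

For the first term, set $\Psi_g=\E[\|U_g\|^2U_gU_g']/(3N)$. For $w\in\mathcal T_g$, Cauchy--Schwarz gives $\E[u_{gi}^2(w'U_g)^2]\le3$, so $w'\Psi_gw\le1$. Hence $\Psi=\operatorname{diag}(\Psi_g)\in\mathcal S$. Since $(U_g'A_{gg}U_g)^2\le\|U_g\|^2\|A_{gg}U_g\|^2$, the first term is at most
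\[
3N\sum_g\tr(A_{gg}\Psi_gA_{gg})\le3N\tr(A\Psi A)\le3NJ .
\]
Adding the squared bias completes the proof. \qed

\paragraph{Proof of Lemma~\ref{lem:K}.}
The objective is jointly continuous and strictly convex in $\Lambda$, and the constraint set is compact and convex. So the minimizer is unique and continuous in $\Omega$. The derivative in $\Lambda_{tt}$ is $1-K_{tt}$. From $K_{tt}(K^{-1})_{tt}\ge1$ and $K\preceq\Lambda^{-1}$,
\[
\frac1{\Lambda_{tt}+1/2}\le K_{tt}\le\frac1{\Lambda_{tt}} .
\]
If $K_{tt}<1$, optimality forces $\Lambda_{tt}=1/2$, contradicting the left inequality. If $K_{tt}>1$, it forces $\Lambda_{tt}=1$, contradicting the right one. Thus $K_{tt}=1$. Finally, $\|K\|_\op\le\|\Lambda^{-1}\|_\op\le2$, and $K\Omega=14(I-K\Lambda)$ has norm at most $42$. \qed

\section{Proof of Theorems}

\paragraph{Proof of Theorem~\ref{thm:upper}.}
(i) Let $\Sigma\in\mathcal S$ attain $\overline V$. Define a block-diagonal $\Delta$ by $\Delta_g=\Sigma_gv_gv_g'\Sigma_g/(v_g'\Sigma_gv_g)$, with $\Delta_g=0$ when the denominator vanishes. Then $0\preceq\Delta\preceq\Sigma$, so $\Delta\in\mathcal S$. Also $\operatorname{rank}\Delta\le G$ and $\langle R,\Delta\rangle=\overline V$. Take $A$ from Lemma~\ref{lem:dual} with $\Sigma_0=(\Delta+I)/2$. Then
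\[
\langle A,\Delta\rangle=\tr(\Delta^{1/2}A\Delta^{1/2})\le\sqrt G\,|A|_\Delta\le2\sqrt G\,|A|_{\Sigma_0}.
\]
Hence $\overline V\le\bias(A)+2\sqrt G|A|_{\Sigma_0}\le12\sqrt G\rho_*$.

(ii) The estimator $0$ has risk at most $\sqrt3\,\overline V\le21\sqrt G\rho_*$, by (i). For the bound in $N$, take $A$ from Lemma~\ref{lem:dual} with $\Sigma_0=I$. Let $A^\circ$ be its orthogonal projection onto the subspace
\[
\{MBM: B\text{ symmetric and block diagonal}\}\subset\mathbb A .
\]
Then $\widehat U'A^\circ\widehat U$ is partial and $\|A^\circ\|_F\le\|A\|_F$. For every such $B$ we have $\langle A-A^\circ,B\rangle=\langle A-A^\circ,MBM\rangle=0$, so $\bias(A^\circ)=\bias(A)$. By Lemma~\ref{lem:quad} and $\|\Sigma\|_\op\le N$,
\[
\rho_P^2\le3\bias(A)^2+9N^2\|A\|_F^2\le(18N\rho_*)^2 .
\]

(iii) The bound in $G$ follows from (ii). Let $\phi(A,\Sigma)=3\bias(A)^2+9N\tr(A\Sigma A)$, which is convex in $A$ and affine in $\Sigma$. Lemma~\ref{lem:quad} and (P1) give
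\[
\rho_F^2\le\sup_{\Sigma\in\mathcal S}\inf_{A\in\mathbb A}\phi(A,\Sigma).
\]
Fix $\Sigma$ and take $A$ from Lemma~\ref{lem:dual} with $\Sigma_0=(\Sigma+I)/2$. Both $\Sigma$ and $I$ are dominated by $2\Sigma_0$, so $\tr(A\Sigma A)\le4|A|_{\Sigma_0}^2$. Thus $\phi(A,\Sigma)\le36N(6\rho_*)^2$.

(iv) By uniqueness $D^\star$ is symmetric, so $D^\star\in\mathbb A$ by the proof of Lemma~\ref{lem:riesz}. It has $\bias(D^\star)=0$, and stability gives $\|D^\star\|_F\le c\|R\|_F$. Lemma~\ref{lem:quad} yields the first inequality. For the second, $\Delta=R/\|R\|_F$ lies in $\mathcal S$ because $0\preceq\Delta\preceq I$. With $A$ as in (ii),
\[
\|R\|_F=\langle R,\Delta\rangle\le\bias(A)+\|A\|_F\le6\rho_* .
\]
This proves the theorem. \qed

\paragraph{Proof of Theorem~\ref{thm:A}.}
By \eqref{eq:VA}, it suffices to study estimators of $\theta$.

\emph{Step 1: Upper bound.} We may set $\beta=0$. The $\delta_t=\varepsilon_{t1}-\varepsilon_{t2}$ are then independent and centered, with $\E\delta_t^4\le48$ and $\sum_t\E\delta_t^2=\theta$. Also $\E(\sum_t\delta_t)^4\le144m^2$. Hence, for $m\ge6$,
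\[
\Big\|\sum_t\delta_t^2-m\bar\delta^2-\theta\Big\|_{L^2}\le\sqrt{48m}+12\le12\sqrt m .
\]
Multiplying by $\overline V/(2m)$ gives $12\overline V/\sqrt G$.

\emph{Step 2: Reduction to two weights.} Let $U_{tj}=N^{-1/2}\varepsilon_{tj}\one$, where the $\varepsilon_{tj}$ are independent centered Gaussians. Give them variance $s\in\{1/2,1\}$ for $j=1,2$, and variance $N$ for $j=3,4$. Both laws are in $\mathcal P_1$, because $v$ vanishes on the clusters with $j=3,4$. Here $\theta=2ms$.

The residuals are constant within clusters. So a partial estimator equals $c_0+\sum_{t,j}\alpha_{tj}\widehat\varepsilon_{tj}^{\,2}$, where $\widehat\varepsilon_{tj}$ is the normalized residual total. Let $\rho$ be its larger root mean squared error under the two laws.

Consider the group generated by permuting strata, swapping clusters 3 and 4 in any stratum, and swapping clusters 1 and 2 in all strata at once. It preserves both laws and the column space of the design. Mean squared error is convex in the weights, so averaging over the group does not increase $\rho$. We may therefore take $\alpha_{t1}=\alpha_{t2}=\alpha_1$ and $\alpha_{t3}=\alpha_{t4}=\alpha_2$.

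\emph{Step 3: Lower bound.} Define the independent Gaussian variables
\[
p_t=\frac{\varepsilon_{t1}-\varepsilon_{t2}}{\sqrt2},\qquad
q_t=\frac{\varepsilon_{t3}-\varepsilon_{t4}}{\sqrt2},\qquad
w_t=\frac{\varepsilon_{t1}+\varepsilon_{t2}-\varepsilon_{t3}-\varepsilon_{t4}}2 .
\]
Their variances are $s$, $N$ and $(s+N)/2$. The four residual totals are $\pm(p_t-\bar p)/\sqrt2+w_t/2$ and $\pm q_t/\sqrt2-w_t/2$. With $\alpha_3=(\alpha_1+\alpha_2)/2$, the estimator is
\[
c_0+\alpha_1\sum_t(p_t-\bar p)^2+\alpha_2\sum_tq_t^2+\alpha_3\sum_tw_t^2 .
\]
Its variance is at least $2mN^2(\alpha_2^2+\alpha_3^2/4)$. Writing $\omega=\rho/(N\sqrt{2m})$, we get $|\alpha_2|\le\omega$ and $|\alpha_3|\le2\omega$, and so $|\alpha_1|\le5\omega$.

The mean of the estimator is affine in $s$ with slope $\alpha_1(m-1)+\alpha_3m/2$. This slope is at most $6m\omega\le5\sqrt m\rho/N$ in absolute value. The two values of $\theta$ differ by $m$, and the absolute bias at each is at most $\rho$. Thus
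\[
m\le2\rho+\tfrac52\sqrt m\,\rho/N,\qquad\text{so}\qquad \rho\ge\tfrac29m\min\{1,N/\sqrt m\}.
\]
Multiply by $\overline V/(2m)$ and use $m\le G$. \qed

\paragraph{Proof of Theorem~\ref{thm:B}(i).}
Steps 1--3 concern one site $r$. Let $\varepsilon\in\mathbb R^k$ collect its treated totals $\varepsilon_g$. Then $\E\varepsilon_t^4\le3$. Put $\sigma_t^2=\Var(\varepsilon_t)\le\sqrt3$ and $\theta_r=\sum_t\sigma_t^2$.

For a control cluster, let $\bar U_g\in\mathbb R^k$ collect the stratum means of its errors, and let $C_g$ be the covariance of $\Pi\bar U_g$. Each entry of $\bar U_g$ has fourth moment at most $3$. Therefore
\[
\E\|\bar U_g\|^4\le3k^2,\qquad \|C_g\|_F\le\tr C_g\le\sqrt3\,k,\qquad (C_g)_{tt}\le4\sqrt3<7 .
\]
In particular, the average $\overline\Omega$ of the $4k$ matrices $C_g$ belongs to $\mathcal C$.

\emph{Step 1: Conditioning.} For $j=3,4$,
\[
z^{(j)}=\Pi\varepsilon-\sqrt L\,\nu_j,\qquad \nu_j=k^{-1/2}\sum_i\Pi\bar U_{ij}.
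\]
Let $\mathcal F$ be generated by the orderings and by the vectors $\bar U_{i1},\bar U_{i2}$, $i\le k$. Then $K$ is $\mathcal F$-measurable. Given $\mathcal F$, the vectors $\varepsilon,\nu_3,\nu_4$ are independent and centered, and $\nu_j$ has covariance $\Omega_j=k^{-1}\sum_iC_{ij}$. Here $C_{ij}$ is the matrix $C_g$ of the cluster in position $j$ of group $i$.

\emph{Step 2: The weights shrink the noise.} The matrices $\widehat\Omega$, $\Omega_3$ and $\Omega_4$ are each sums of $k$ independent terms. Because the orderings are uniform, each has unconditional mean $\overline\Omega$. Hence
\[
\E\|\widehat\Omega-\overline\Omega\|_F^2\le\frac1{4k^2}\sum_i\E\|\bar U_{i1}-\bar U_{i2}\|^4\le12k,
\qquad
\E\|\Omega_j-\overline\Omega\|_F^2\le\frac1{k^2}\sum_i\E\|C_{ij}\|_F^2\le3k .
\]
Projection onto $\mathcal C$ does not increase the distance to $\overline\Omega$. Lemma~\ref{lem:K} therefore gives
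\[
\|K\Omega_j\|_F\le\|K\widetilde\Omega\|_F+2\|\Omega_j-\widetilde\Omega\|_F
\le42\sqrt k+2\|\widehat\Omega-\overline\Omega\|_F+2\|\Omega_j-\overline\Omega\|_F .
\]
Taking $L^2$ norms,
\begin{equation}\label{eq:shrink}
\E\|K\Omega_j\|_F^2\le53^2k .
\end{equation}

\emph{Step 3: Error in one site.} With $\widetilde K=\Pi K\Pi$,
\[
\widehat\theta_r=\varepsilon'\widetilde K\varepsilon-\sqrt L\,\varepsilon'\Pi K\nu_3-\sqrt L\,\varepsilon'\Pi K\nu_4+L\,\nu_3'K\nu_4 .
\]
The last three terms have conditional mean zero. The matrix $\widetilde K-K$ has rank at most two. Its operator norm is at most two, because both $K$ and $\widetilde K$ lie between $0$ and $2I$. Since $K_{tt}=1$,
\[
\big|\E[\widehat\theta_r\mid\mathcal F]-\theta_r\big|=\Big|\sum_t\sigma_t^2(\widetilde K-K)_{tt}\Big|\le4\sqrt3 .
\]
The random parts satisfy
\begin{align*}
\Var(\varepsilon'\widetilde K\varepsilon\mid\mathcal F)&\le6\|\widetilde K\|_F^2\le24k,\\
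\E[(\varepsilon'\Pi K\nu_j)^2\mid\mathcal F]&\le\sqrt3\,\|K\|_\op^2\tr\Omega_j\le12k,\\
\E[(\nu_3'K\nu_4)^2\mid\mathcal F]&=\tr(K\Omega_4K\Omega_3)\le\|K\Omega_3\|_F\|K\Omega_4\|_F .
\end{align*}
Combining these bounds with \eqref{eq:shrink},
\begin{equation}\label{eq:site}
\|\widehat\theta_r-\theta_r\|_{L^2}\le4\sqrt3+\sqrt{24k}+2\sqrt{12kL}+53L\sqrt k\le72L\sqrt k .
\end{equation}
Assumption~\ref{as:2} has not been used for the control clusters so far.

\emph{Step 4: Summing over sites.} The $L^2$ site errors are independent, and each has mean at most $4\sqrt3$ in absolute value. Hence
\[
\Big\|\sum_r\widehat\theta_r-\theta\Big\|_{L^2}\le4\sqrt3L^2+72L^2\sqrt k .
\]
For two control clusters in the same site, $z_g-z_{g'}=\varepsilon_g-\varepsilon_{g'}$, which has fourth moment at most $48$ by Assumption~\ref{as:2}. So $\widehat\theta_C$ is unbiased for $\theta_C$, with variance at most $96kL^2$. The total error in estimating $\theta+\theta_C/16$ is therefore at most $80L^2\sqrt k$ in $L^2$ norm. Multiplying by $4\overline V/(5kL^2)$ proves the bound. \qed

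\paragraph{Proof of Theorem~\ref{thm:B}(ii).}
The proof shows that a polynomial with small risk must be nearly insensitive to the variance of the treated scores. It uses Markov's inequality in the manner of the polynomial method of Nisan and Szegedy (1994).

\emph{Step 1: A Gaussian family.} Let $\mathcal B$ be the real orthonormal Fourier basis of $\mathbb R^k$. It contains $e_0=k^{-1/2}\one$, and all its entries are at most $\sqrt{2/k}$ in absolute value. Fix $e\in\mathcal B$, $s\in[1/2,1]$, $\tau\in[0,1]$ and a number $\zeta_r$ for each site.

Treated clusters have $U_g=N^{-1/2}\varepsilon_g\one$, with independent $\varepsilon_g\sim\mathcal N(0,s)$. The remaining quantities are as follows.
\begin{itemize}
\item If $e\ne e_0$, every error of control cluster $g$ in stratum $t$ equals $\sqrt{\tau k/2}\,\xi_ge_t$, where the $\xi_g$ are further independent $\mathcal N(0,1)$ variables. The coefficients are $\beta_r=0$ and $\gamma_{rt}=\sqrt{\tau/8}\,\zeta_re_t$.
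\item If $e=e_0$, the control errors vanish, $\beta_r=\sqrt{\tau/(16k)}\,\zeta_r$ and $\gamma_{rt}=0$.
\end{itemize}
Every error has variance at most one, and the control totals vanish. So these laws belong to $\mathcal P_1$, with $\theta=skL^2$, $\theta_C=0$ and $V=\frac45s\overline V$. If $|\zeta_r|\le2\sqrt d$ for all $r$, every coefficient is at most $\sqrt{d/k}$ in absolute value.

Put $f=G\widehat V/(4\overline V)$. Let $\rho$ be the supremum of $\|f(Y)-\theta\|_{L^2}$ over this family, subject to $|\zeta_r|\le2\sqrt d$. We show that $\rho\ge kL^2/(7d^2)$.

\emph{Step 2: Gaussian coefficients.} For fixed $(e,s,\tau)$, the mean squared error is a polynomial of degree at most $2d$ in $(\zeta_r)$. Its average over independent standard normal $\zeta_r$ equals its average over independent draws from the law in (P3). From now on let the $\zeta_r$ be independent standard normal variables, independent of the errors. We still have $\E(f(Y)-\theta)^2\le\rho^2$. The vector $Y$ is now centered Gaussian, with covariance linear in $(s,\tau)$.

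\emph{Step 3: A hidden component with large variance.} Let $w_{re}\in\mathbb R^n$ equal $e_t/\sqrt N$ on the treated cluster in stratum $t$ of site $r$, for each $t$, and zero elsewhere. We claim that
\begin{equation}\label{eq:hidden}
Y=Y^\circ+\sqrt{N\tau/16}\,\sum_r\eta_rw_{re},
\end{equation}
where the $\eta_r$ are independent standard normal variables, independent of $Y^\circ$. For $e=e_0$, take $\eta_r=\zeta_r$.

For $e\ne e_0$, let $\bar\xi_r$ be the mean of the $\xi_g$ in site $r$, and put $\chi_r=\sqrt{4k}\,\bar\xi_r\sim\mathcal N(0,1)$. The data of the site are linear functions of
\[
z=\varepsilon+\sqrt{N\tau/8}\,\zeta_re,\qquad
\bar Y_g=\sqrt{\tau/8}\,(\zeta_r+\chi_r)e+\sqrt{\tau k/2}\,(\xi_g-\bar\xi_r)e .
\]
The variable $\eta_r=(\zeta_r-\chi_r)/\sqrt2$ is independent of $\varepsilon$, $\zeta_r+\chi_r$ and the deviations $\xi_g-\bar\xi_r$, jointly. Substituting $\zeta_r=(\zeta_r+\chi_r)/2+\eta_r/\sqrt2$ into $z$ proves \eqref{eq:hidden}.

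\emph{Step 4: Small risk forces small curvature.} Let $\partial_{re}$ denote the derivative in the direction $w_{re}$, and define
\[
h_e(s,\tau)=\sum_r\E\,\partial_{re}^2f(Y).
\]
Gaussian integration by parts in \eqref{eq:hidden} gives
\[
\frac{N\tau}{16}\,h_e(s,\tau)=\E\Big[(f(Y)-\theta)\sum_r(\eta_r^2-1)\Big].
\]
There are $L^2$ sites, so Cauchy--Schwarz bounds the right side by $\sqrt2L\rho$ in absolute value. Since $N=kL$,
\[
|\tau h_e(s,\tau)|\le16\sqrt2\,\rho/k\qquad\text{for all }\tau\in[0,1].
\]
A moment of order $2j$ of a centered Gaussian vector is a polynomial of degree $j$ in its covariance, and odd moments vanish. Hence $\tau h_e(s,\tau)$ is a polynomial in $\tau$ of degree at most $d/2$. Its derivative at zero is $h_e(s,0)$. By (P2),
\begin{equation}\label{eq:curv}
|h_e(s,0)|\le8\sqrt2\,d^2\rho/k .
\end{equation}

\emph{Step 5: Small bias forces large curvature.} At $\tau=0$ the law of $Y$ does not depend on the choice of $e$. It is the law of a combination of the vectors $w_{re}$, over all $r$ and all $e\in\mathcal B$, with independent $\mathcal N(0,s)$ coefficients. Let $\mu(s)=\E f(Y)$ under this law. Gaussian integration by parts and \eqref{eq:curv} give
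\[
|\mu'(s)|=\frac12\Big|\sum_{e\in\mathcal B}h_e(s,0)\Big|\le4\sqrt2\,d^2\rho .
\]
On the other hand, $|\mu(s)-skL^2|\le\rho$. Comparing $s=1$ with $s=1/2$, and using $d\ge2$,
\[
\frac{kL^2}2\le2\rho+2\sqrt2\,d^2\rho\le\frac72d^2\rho .
\]
Thus $\rho\ge kL^2/(7d^2)$. Multiplying by $4\overline V/G$ gives $4\overline V/(35d^2)\ge\overline V/(9d^2)$. \qed

\paragraph{Proof of Corollary~\ref{cor:t}.}
(i) Along a regular sequence, $V/\overline V$ is eventually bounded away from zero. Theorem~\ref{thm:B}(i) then gives $\widehat V_{\rm ad}/V\to_p1$. Also
\[
\sum_g\E(v_g'U_g)^4\le3\overline V\max_g\|v_g\|^2=12\overline V^2/G .
\]
Lyapunov's theorem and Slutsky's lemma give the normal limit.

(ii) Let $d\ge2$ bound the degrees. For each $k$, choose a member of the family in Step 1 of the preceding proof, with fixed $\zeta_r$, at which $\|\widehat V-V\|_{L^2}\ge\overline V/(10d^2)$. This sequence is regular and has $V\le\overline V$. By (P4), $|\widehat V/V-1|\ge1/(20d^2)$ with probability bounded away from zero.

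In that family $\Sigma v$ is a multiple of the treatment dummy, so $M\Sigma v=0$. The residuals are therefore independent of $Z=v'U/\sqrt V\sim\mathcal N(0,1)$. Suppose $\widehat V$ depends only on the residuals and $t(\widehat V)\to_d\mathcal N(0,1)$. Then $\Pr(\widehat V>0)\to1$. Conditional on that event,
\[
\log|t(\widehat V)|=\log|Z|-\tfrac12\log(\widehat V/V),
\]
with independent summands. The characteristic function of $\log|Z|$ is nonzero near the origin. So the characteristic function of $\log(\widehat V/V)$ tends to one near the origin. This implies $\widehat V/V\to_p1$, a contradiction. \qed

\paragraph{Proof of Theorem~\ref{thm:region}.}
We modify both designs so that $v$ is supported on singleton clusters. Assumption~\ref{as:2} then follows from Assumption~\ref{as:1}, and $\mathcal P_0=\mathcal P_1$.

\emph{Step 1: Design A$'$.} Take Design A with $N=\lceil\kappa_P\rceil$ and $m=6N^2$. Replace each cluster with $x=\pm1$ by one observation $z_{tj}=\sqrt N(\pm\beta+\gamma_t)+\varepsilon_{tj}$, whose error is $\varepsilon_{tj}$. The regression for the normalized totals is unchanged, and so are the leverage and \eqref{eq:VA}. The proof of Theorem~\ref{thm:A} uses the replaced clusters only through their totals, so it still applies. Together with Theorem~\ref{thm:upper}(i) and $\rho_P\le\sqrt3\,\overline V$, it gives
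\[
(\rho_P,\rho_F,\rho_*)\asymp\overline V\,(1,\ \kappa_P^{-1},\ \kappa_P^{-1}).
\]

\emph{Step 2: Design B$'$.} Take Design B with $L=1$ and $k=6\lceil\kappa_F\rceil^2$. Replace each treated cluster by one observation $z_t=\sqrt k(\beta+\gamma_t)+\varepsilon_t$. Impose $\sum_t\gamma_t=0$, which leaves $k-1$ controls.

The regressor of interest is now orthogonal to the controls. So $v$ vanishes on the control clusters and $V=\overline V\theta/k$. The leverage is $1/k+(1-1/k)/5\le1/3$ for a singleton and $1/(5k)$ for a control cluster.

The bound \eqref{eq:site} still holds, since it does not use Assumption~\ref{as:2} for control clusters. The lower bound $k/(7d^2)$ for polynomial estimators of $\theta$ also holds. Indeed, the family in its proof satisfies $\sum_t\gamma_t=0$, and its treated clusters are determined by their totals. Taking $d=2$, and using Theorem~\ref{thm:upper}(i) and $\rho_P\le\sqrt3\,\overline V$,
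\[
(\rho_P,\rho_F,\rho_*)\asymp\overline V\,(1,\ 1,\ \kappa_F^{-1}).
\]

\emph{Step 3: Stacking.} Rescaling the regressor of interest multiplies $V$, $\overline V$ and all three risks by a common factor, and leaves $M$ unchanged. Rescale so that $\overline V=\kappa_P$ in A$'$ and $\overline V=\kappa_F$ in B$'$. Stack the two designs with separate coefficients, and take the sum of the two $\beta$'s as the contrast. Then $M$ is block diagonal across the two parts, and $V$ is the sum of their variances.

Each of the three risks is at most the sum of the corresponding risks of the parts, because estimators can be added within each class. Each is at least the larger of the two, because the errors and coefficients of the other part can be set to zero. Therefore
\[
(\rho_P,\rho_F,\rho_*)\asymp(\kappa_P,1,1)+(\kappa_F,\kappa_F,1)\asymp(\kappa_P,\kappa_F,1).
\]
The stacked design has cluster leverage at most $1/3$. It has $4m+5k\le C\kappa_P^2$ clusters, each of size at most $\max\{\lceil\kappa_P\rceil,k\}\le C\max\{\kappa_P,\kappa_F^2\}$. \qed

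\end{document}
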